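# On the accuracy with which rational agents can predict one another

Claude

*Autonomous unpublished manuscript*

Foster and Young showed that perfectly rational players with private payoffs may be unable to learn to predict each other, or to approach Nash equilibrium, whatever their beliefs. We ask how large the unavoidable errors are, and answer the question for every zero-sum game covered by their theorem. Let $\delta$ be the common discount factor, and let the payoff perturbations be small. The least long-run mean square prediction error is of exact order $(1-\delta)^{9/2}$. The least mean square distance from equilibrium is exponentially small in $1/(1-\delta)$. The two minima cannot be approached together, because the least sum of the two errors is of exact order $(1-\delta)^{3/2}$. Finally, rational expectations are far from the best beliefs for prediction. Under them, each player's error is at least $1-\delta^2$ times the variance of the opponent's equilibrium action. Patient players with suitably mistaken beliefs therefore predict each other much better than players with correct ones.

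## Patience vs. Unpredictability

Suppose that two players repeat a zero-sum game whose equilibrium is completely mixed, and that each player's payoffs are slightly perturbed, once and privately. Foster and Young (1) proved that if both optimize exactly, then almost surely someone's mean square prediction error fails to tend to zero. So does the mean square distance of play from Nash equilibrium. This holds for any beliefs and discount factors, provided that the perturbations are small enough.

The force of this conclusion depends on the size of the errors, which the theorem does not give. We determine that size. The two halves of the theorem turn out to have very different strengths, and their conjunction is much stronger than either. We also examine the suggestion in ref. 1 that rational expectations are a candidate for the best possible beliefs.

**An Example.** An informal calculation explains the exponent $9/2$. Let A and B play matching pennies for a dollar a day, and put $r=1-\delta$. Suppose that A always shows heads while B alternates. Each expects that a departure from this routine will be met by fifty-fifty play forever. The day's loser keeps to the routine only if it is worth about a dollar to him.

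A small false hope supplies that dollar. Let each believe that, with probability $\eta$ per day, the other will slip and then concede every future round. This prize is worth about $1/r$, and there are about $1/r$ chances at it within the player's horizon. Hence $\eta$ of order $r^2$ suffices, and the squared prediction error is of order $r^4$.

One can do better. A player will randomize, whatever his exact payoffs, if any excess of heads today must be made up by tails later. While both randomize, their forecasts can be exactly right. In $1/r$ days the excess is typically only about $r^{-1/2}$, so working it off takes a fraction $\sqrt r$ of the time. If false hopes were needed only then, the error would be $r^4\sqrt r$. We shall show that this can be arranged, and that no beliefs improve on it by more than a constant factor.

Jordan (2) proved the impossibility for myopic players. Kalai and Lehrer (3) obtained prediction when beliefs contain a grain of truth. Nachbar (4, 5) showed how restrictive such conditions are, and Norman (6) identified games in which a weaker learnability requirement can be met. Other positive results relax exact optimization (7, 8) or build beliefs from reflective oracles, outside the present model (9). Jordan (10) proved that rational expectations converge to equilibrium, but this concerns behavior averaged over the opponent's types. With commonly known payoffs, Hörner and Takahashi (11) found sharp rates in the discount factor for equilibrium payoff sets, and Cavounidis et al. (12) studied which randomizations are robust to the discount factor. To our knowledge, no earlier work determines the order of the errors in ref. 1.

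We borrow several devices. These are recursive verification of incentives (13), deterministic sequences with prescribed discounted frequencies (14, 15), delayed compensation for randomizing (15), discounted quotas on actions (16), and jointly controlled lotteries (17). The last step in the proof of Theorem 3 parallels the bound on the power needed to stabilize an unstable linear system (18).

**The Learning Model.** The model is that of ref. 1. Let $G^0$ be a finite two-person zero-sum game with outcome set $X=X_1\times X_2$, where $|X_i|\ge2$, all of whose Nash equilibria have full support. We write $j$ for the opponent of player $i$. The actual payoffs are $u_i=u_i^0+\omega_i$, where the entries $\omega_i(x)$ are drawn once, independently, from a density on $[-\lambda/2,\lambda/2]$. Only player $i$ knows $u_i$.

The game is repeated with perfect monitoring and discount factors $\delta_i\in[0,1)$. Put
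$$\delta=\max(\delta_1,\delta_2),\qquad r=1-\delta .$$

After a finite history $h$, player $i$ uses a mixture $q_i(h)$, which may depend on $u_i$. He forecasts that $j$ will use the mixture $p_j(h)$, which does not depend on the realized payoffs. These functions form a *learning process*. The process is *rational* if, after every history, each player's strategy maximizes his expected discounted payoff from then on, given his forecasts. We write $hx$ for $h$ followed by the outcome $x$.

**Prediction and Equilibrium Errors.** Let $Q^N$ be the set of mixture pairs that occur in some period of some Nash equilibrium of the realized repeated game. (In such an equilibrium a myopic player is understood to optimize in every period on the path.) Using Euclidean distance, set
$$e(h)=|p(h)-q(h)|,\qquad d(h)=\operatorname{dist}(q(h),Q^N).$$
Along a realization $h^0,h^1,\dots$ define
$$E_T=\frac1T\sum_{t<T}e(h^t)^2,\qquad D_T=\frac1T\sum_{t<T}d(h^t)^2 .$$
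The theorem of ref. 1 says that, for small $\lambda$, almost surely neither $E_T$ nor $D_T$ tends to zero.

**The Size of the Impossibility.** Throughout, $c$ and $C$ denote positive constants that depend only on $G^0$. Their values may change from line to line.

**Theorem 1.** *Let $0<\lambda\le cr$. In every rational learning process, for almost all payoffs, with probability one,*

(i) $\liminf E_T\ge c\,r^{9/2}$;

(ii) $\liminf\,(E_T+D_T)\ge c\,r^{3/2}$;

(iii) $\liminf D_T\ge \exp(-C/r)$.

**Theorem 2.** *Let $\delta_1=\delta_2$ and $0<\lambda\le cr^{3/2}$. For each of the following bounds there is a rational learning process that satisfies it with probability one, for all payoff realizations:*

(i) $\limsup E_T\le C\,r^{9/2}$;

(ii) $\limsup\,(E_T+D_T)\le C\,r^{3/2}$;

(iii) $\limsup D_T\le C\exp(-c/r)$.

A process has *rational expectations* if strategies are measurable in payoffs and $p_j(h)=\mathbb E[q_j(h)\mid h]$ at every history of positive probability. Here the expectation is over the posterior distribution of $u_j$. Let $q^*$ denote the equilibrium of the realized one-shot game.

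**Theorem 3.** *Let $0<\lambda\le cr$. In every rational learning process with rational expectations, for almost all payoffs, with probability one, both players $i$ satisfy*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}|p_i(h^t)-q_i(h^t)|^2\ \ge\ (1-\delta_i^2)\,(1-|q_i^*|^2).$$

Thus, in the setting of Theorem 2, rational expectations miss the least prediction error by a factor of at least $cr^{-7/2}$.

The beliefs in Theorem 2 are coordinated and depend on $G^0$ and $\delta$. They establish the limit of what an impossibility theorem covering all beliefs can assert. We do not claim that Theorem 1 is sharp for unequal discount factors. The bound in Theorem 3 is an equality for myopic players, but we do not know whether its order is attained for patient ones.

**Proof of Theorem 1.** The proof compares two quantities. The first is the surplus that the players together expect, which in a nearly zero-sum game can be maintained only by forecast errors. The second is a player's expected future use of his own actions, which drifts outward when he randomizes in equilibrium proportions. Stopping the drift requires departures from equilibrium, and correctly predicted departures require surplus.

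Kaplansky (19) proved that if every optimal strategy in a matrix game has full support, then the matrix is square and the optimal strategies are unique. So let $X_i=\{1,\dots,k\}$, and let $q^0$ be the equilibrium of $G^0$. Normalize so that the value is zero and $|u_i^0(x)|\le1$. We extend payoffs bilinearly and list a player's own action first. Then
$$u_i^0(x_i,q_j^0)=u_i^0(q_i^0,x_j)=0\quad\text{for all }x_i,x_j .$$
Square brackets denote unit vectors: $[x_i]\in\mathbb R^k$ and $[x]\in\mathbb R^X$.

**Lemma 1.** *For $\lambda\le c$ there are a profile $q^*$ with $|q^*-q^0|\le C\lambda$ and numbers $v_i$ such that $u_i(x_i,q_j^*)=v_i$ for all $x_i$. The pair $(q_j^*,v_i)$ depends only on $u_i$. For all profiles $p$ and $q$,*
$$\max_{x_i}u_i(x_i,p_j)-v_i\ge c\,|p_j-q_j^*|,\tag{1}$$
$$\sum_i\big(u_i(q_i,p_j)-v_i\big)\le C\,(|p-q|+\lambda)\,|p-q^*| .\tag{2}$$

*Proof.* Let $y\ne0$ have coordinate sum zero. Then $\max_{x_i}u_i^0(x_i,y)>0$, since otherwise a small move from $q_j^0$ in the direction $y$ would give a second optimal strategy. By compactness this maximum is at least $c|y|$. For small $\lambda$ the same is true of $u_i$.

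If $u_i^0(x_i,y)=v$ for every $x_i$, averaging with $q_i^0$ gives $v=0$, and hence $y=0$. The map $(y,v)\mapsto(u_i^0(x_i,y)-v)_{x_i}$ is therefore an isomorphism of $k$-dimensional spaces. So the equations $u_i(x_i,q_j^0+y)=v$ have a unique solution, of size $O(\lambda)$. This gives $q^*$, $v_i$, and Eq. 1.

Put $\hat p=p-q^*$ and $\hat q=q-q^*$. Then
$$u_i(q_i,p_j)-v_i=u_i(q_i,\hat p_j)=u_i^0(\hat q_i,\hat p_j)+O(\lambda|\hat p|).$$
Replacing $\hat q_i$ by $\hat p_i$ costs at most $C|p-q||\hat p|$. The two terms $u_i^0(\hat p_i,\hat p_j)$ then cancel, which proves Eq. 2. ∎

Let $V_i(h)$ be the largest expected value of $\sum_{n\ge0}\delta_i^n(u_i-v_i)$ that $i$ can obtain after $h$, according to his forecasts. Define the *surplus* $S=V_1+V_2$. A player can always choose one-shot best replies to his forecasts, so Eq. 1 gives
$$0\le V_i\le C/r,\qquad |p-q^*|\le C\min(S,1).\tag{3}$$

**Lemma 2.** *If both continuation strategies are optimal at $h$, then*
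$$S(h)\le\delta\,\mathbb E[S(hx)\mid h]+C\lambda S(h)+\frac Cr\,e(h)\min(S(h),1),\tag{4}$$
*where the expectation uses the actual mixtures. Moreover, $Q^N=\{q^*\}$ when $\lambda\le cr$.*

*Proof.* We first show that $\delta_iV_i(hx)\le C\min(S(h),1)/r$ for every $x$. If $S(h)$ exceeds a small constant, this follows from $V_i\le C/r$. Otherwise Eq. 3 shows that all coordinates of $p_j(h)$ are at least $c$. Since $i$ could choose $x_i$, we then have $V_i(h)\ge-CS(h)+c\,\delta_iV_i(hx)$, which proves the claim.

By optimality,
$$V_i(h)=u_i(q_i,p_j)-v_i+\delta_i\sum_xq_i(x_i)p_j(x_j)V_i(hx).\tag{5}$$
Replacing $p_j$ by $q_j$ in the last sum costs at most $Ce\min(S,1)/r$. Adding over $i$ and applying Eqs. 2 and 3 gives Eq. 4.

In a Nash equilibrium of the repeated game, take $p=q$. Then Eq. 4 holds on the equilibrium path with $e=0$. The supremum of $S$ on that path is at most $\delta+C\lambda<1$ times itself, so it is zero. Hence play is $q^*$ on the path, and every history is on the path. ∎

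From now on $d=|q-q^*|$. Let $Y_i(h)$ be $i$'s expectation, under his strategy and forecasts, of $\sum_{n\ge0}\delta_i^n[x_i^n]$, where $x^0,x^1,\dots$ are the outcomes after $h$. Thus $(1-\delta_i)Y_i$ is a probability vector.

**Lemma 3.** *For almost every $u_i$, at every $h$ and for every $x_i$ in the support of $q_i(h)$,*
$$Y_i(h)=[x_i]+\delta_i\sum_{x_j}p_j(x_j)\,Y_i(hx).\tag{6}$$

*Proof.* Consider the vectors $\mathbb E\sum_n\delta_i^n[x^n]$ that $i$ believes he can generate after $h$. They form a bounded set that does not depend on $u_i$. His optimal payoff is the support function of this set evaluated at $u_i$, and every optimal vector is a subgradient there.

A finite convex function is differentiable almost everywhere, and there are countably many histories. So for almost every $u_i$ the optimal vector is unique at every history. Playing $x_i$ and then resuming the given strategy is optimal, so it generates that vector. Taking marginals gives Eq. 6. ∎

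Fix such payoffs. For any bounded function $\Phi$ of histories, the strong law for bounded martingale differences gives, almost surely,
$$\frac1T\sum_{t<T}\big(\mathbb E[\Phi(h^{t+1})\mid h^t]-\Phi(h^t)\big)\to0 .$$
Fix a realization on which this holds for the finitely many functions used below. Any sequence of horizons has a subsequence along which all the bounded time averages below converge. We denote these limits by $\langle\cdot\rangle$, and it suffices to bound them.

**Lemma 4.** $\ \langle d\rangle+\langle e(e+d)\rangle/r\ge c\sqrt r$.

*Proof.* Let $i$ be a player with $\delta_i=\delta$. If $\delta<1/2$, Eq. 6 shows that every action he uses has weight above $1/2$ in $rY_i$. He therefore never randomizes, and $d\ge c$.

Assume $\delta\ge1/2$. Define
$$y(h)=Y_i(h)-q_i^*/r,\qquad \bar y(x_i)=\big(y(h)-[x_i]+q_i^*\big)/\delta,$$
$$F(y)=\big(|y|^2+1/r\big)^{1/2}+r|y|^2 .$$
We have $|y|\le2/r$ and $|\bar y-y|\le8$. The gradient of $F$ is bounded by $C$ on a ball containing all these points.

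First we claim that
$$\sum_{x_i}q_i^*(x_i)F(\bar y(x_i))\ge F(y)+c\sqrt r .\tag{7}$$
Under $q_i^*$, the point $\bar y$ has mean $y/\delta$ and variance at least $c$. If $|y|\ge r^{-1/2}$, convexity shows that the increase in $F$ is at least
$$\nabla F(y)\cdot(y/\delta-y)\ge r|y|^2\big(|y|^2+1/r\big)^{-1/2}\ge\sqrt{r/2}.$$
If $|y|<r^{-1/2}$, all the points $\bar y$ lie in the ball of radius $9r^{-1/2}$. There the Hessian of $F$ is at least $c\sqrt r$ times the identity. Since $F(y/\delta)\ge F(y)$, Eq. 7 follows in this case too. Replacing $q_i^*$ by $q_i$ as the weights in Eq. 7 costs at most $Cd$.

Now fix $x_i$ in the support of $q_i$, and put $\zeta(x_j)=y(hx)-\bar y(x_i)$. By Eq. 6, $\zeta$ has mean zero under $p_j$. Also $F(\bar y+\zeta)\ge F(\bar y)+\nabla F(\bar y)\cdot\zeta+r|\zeta|^2$. Therefore
$$\sum_{x_j}q_j(x_j)F(y(hx))-F(\bar y(x_i))\ge\sum_{x_j}\Big(r\,q_j(x_j)|\zeta(x_j)|^2-Ce\,|\zeta(x_j)|\Big).$$
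If $d$ is below a small constant, every $q_j(x_j)$ is at least $c$, and completing the square bounds the right side below by $-Ce^2/r$. Otherwise $|\zeta|\le C/r$ bounds it below by $-Ced/r$. Altogether,
$$\mathbb E[F(y(hx))\mid h]-F(y(h))\ge c\sqrt r-Cd-Ce(e+d)/r .$$
The left side has time average zero. ∎

Put $E=\langle e^2\rangle$ and $D=\langle d^2\rangle$. Average Eq. 4, and use the Cauchy–Schwarz inequality with $\min(S,1)^2\le S$. This gives
$$r\langle S\rangle\le C\lambda\langle S\rangle+\frac Cr\sqrt{E\,\langle S\rangle}.$$
Since $\lambda\le cr$, it follows that $\langle S\rangle\le CE/r^4$. By Eq. 3, $d\le e+CS$. Lemma 4 now yields
$$c\sqrt r\le CE/r^4+C\sqrt E/r .$$
Hence $E\ge c\min(r^{9/2},r^3)$, which proves (i).

Lemma 4 also gives $c\sqrt r\le\sqrt D+2(E+D)/r$, which proves (ii).

Part (iii) quantifies the argument of ref. 1 that randomization cannot continue along all branches. Choose $c_0$ so that $d<c_0$ forces every action to have probability at least $c_0$. Let $\alpha(h)$ be the first coordinate of $rY_i(h)$, where $\delta_i=\delta$.

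Suppose that $\alpha(h)\ge1/2$. While $d<c_0$, Eq. 6 with $x_i=2$ supplies an outcome $x$, of probability at least $c_0^2$, with $\delta\alpha(hx)\ge\alpha(h)$. This cannot be repeated $m=\lceil1/r\rceil$ times, because $\delta^m<1/2$. If $\alpha(h)<1/2$, use $1-\alpha$ and $x_i=1$ instead.

Thus, after every history, $d\ge c_0$ occurs within $m$ periods with conditional probability at least $c_0^{2m}$. The strong law gives $\liminf D_T\ge c_0^{2m+2}/m\ge\exp(-C/r)$. This completes the proof of Theorem 1.

**Proof of Theorem 2.** The bounds are trivial when $r$ is bounded away from zero. We therefore take $r$ small and $\lambda\le r^{3/2}/4$.

Let $\pi=q_1^0\otimes q_2^0$, and let $\|\cdot\|$ be the $\ell^1$ norm. Choose $\varphi_i\in\mathbb R^X$ with coordinate sum zero and $u_i^0\cdot\varphi_i=1$.

We use a small constant $\varepsilon\le1/2$ and put $L=\lfloor\varepsilon/r\rfloor$, so that $\delta^L\ge1/2$. The symbol $C_0$ denotes constants that do not depend on $\varepsilon$. Only finitely many occur, and we fix $\varepsilon$ so that $C_0\varepsilon\le\min\pi$ for all of them. After that, $r$ is taken sufficiently small. A vector $w$ is *moderate* if its coordinates sum to zero and $\|w\|\le C_0\varepsilon/r$. In that case $\pi/r+w\ge0$.

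A *plan* for player $i$ specifies a nonempty set of permitted actions, a forecast $p_j$, and an *anticipation* $w_i\in\mathbb R^X$ with $\|w_i\|\le2/r$. It does so at every history in which $i$ has used only permitted actions, and it does not depend on the realized payoffs. We require
$$w_i(h)=\sum_{x_j}p_j(x_j)\big([x]-\pi+\delta w_i(hx)\big)\quad\text{for every permitted }x_i,\tag{8}$$
$$u_i^0\cdot w_i(h)\ge\max_{x_i}u_i^0(x_i,p_j)+\sqrt r/2\quad\text{if some action is forbidden.}\tag{9}$$
Thus $\pi/r+w_i$ is the expected discounted count of future outcomes. Eq. 9 holds automatically if $u_i^0\cdot w_i\ge2$. After taking a forbidden action, $i$ forecasts $q_j^0$ forever and plays one-shot best replies.

**Lemma 5.** *Given a plan, every way of choosing among permitted actions is rational, for every payoff realization.*

*Proof.* Put $W(h)=u_i\cdot(\pi/r+w_i(h))$. By Eq. 8, each permitted action, followed by the continuation value $W$, yields exactly $W(h)$. Also $W(h)\ge u_i^0\cdot w_i(h)-3\lambda/(2r)$.

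A forbidden action yields at most $\max_{x_i}u_i^0(x_i,p_j)+\lambda/(2r)$. This is at most $W(h)$ by Eq. 9, since $2\lambda/r\le\sqrt r/2$. So $W$ is a bounded solution of the optimality equation, and every permitted action attains the maximum. ∎

The next lemma adapts the construction of refs. 14 and 15. It supplies continuations that a player believes possible but that never occur.

**Lemma 6.** *If $w$ has coordinate sum zero, $\pi/r+w\ge0$, and $u_i^0\cdot w\ge2$, then $w$ is the initial anticipation of a plan for $i$.*

*Proof.* The vector $\pi/r+w$ has total mass $1/r$. So $\|w\|\le2/r$, and some outcome $x$ has mass at least 1. If $u_i^0\cdot w<3$, we can choose such an $x$ with $u_i^0(x)\le0$. Otherwise all but $k^2$ of the mass would lie on outcomes with positive payoff, giving $u_i^0\cdot w\ge c(1/r-k^2)-k^2\ge3$.

Permit only $x_i$, forecast $x_j$ with certainty, and pass to $(w-[x]+\pi)/\delta$ whatever $j$ does. Eqs. 8 and 9 hold, and the new vector satisfies the hypotheses. Repeat. ∎

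We now describe three public procedures, each of which defines a plan for both players. If the opponent departs from a prescribed pure action, a player carries on as though it had been taken, unless we specify otherwise.

Two of the procedures use a *surprise period*. It is available whenever both anticipations are moderate and satisfy $u_i^0\cdot w_i\ge3$. Each player is permitted only action 1, and forecasts action 2 with certainty. If the outcome $x$ that $i$ expects occurs, he continues from $(w_i-[x]+\pi)/\delta$, using Lemma 6. After any other action of $j$, the procedure restarts. The restart has forecast probability zero, so Eq. 8 holds. In actual play the restart always occurs.

*Construction for (iii).* Start with $w_i=(L+3)\varphi_i$. In a *free period*, all actions are permitted and $i$ forecasts action 2 with certainty. If this forecast comes true, $w_i$ becomes $(w_i-[x]+\pi)/\delta$. Otherwise $w_i$ returns to its starting value. When either player's forecast has come true $L$ times in a row, insert a surprise period. Until then the anticipations are moderate and $u_i^0\cdot w_i\ge3$, as required.

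By Lemma 5, any behavior in free periods is rational. Player $i$ knows $q_j^*$. In free period number $n^2$ he uses action 1 or 2 to send the $n$th digit of an interleaving of the binary expansions of its coordinates. In the other free periods he plays a mixture consistent with the digits he has received.

These mixtures converge to $q^*$, and the signalling periods have density zero. Eventually a run of $L$ plays of action 2 has conditional probability at most $(1-c)^{L-1}$. Hence surprise periods have limiting frequency at most $2(1-c)^{L-1}$, which proves (iii).

*Blocks.* The other two constructions use *blocks* of $L$ periods. In a block all actions are permitted, both players use $q^0$, and both forecast it. For a block with outcomes $x^0,\dots,x^{L-1}$, record the imbalance of play by
$$a_i=-\delta^{-L}\sum_{n<L}\delta^n([x_i^n]-q_i^0),\qquad z=a_1\otimes q_2^0+q_1^0\otimes a_2,$$
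$$\theta_i=1+\sqrt r\,\|a_i\|,\qquad\theta=\max(\theta_1,\theta_2).$$
These variables are independent and identically distributed across blocks, and
$$u_i^0\cdot z=0,\qquad\|z\|\le2\theta/\sqrt r,\qquad\theta\le5\varepsilon/\sqrt r,\qquad\mathbb E\,\theta^4\le C.\tag{10}$$
The last bound holds because $a_i$ is a sum of $L\le1/r$ independent, bounded, centered vectors.

For the lottery, define
$$\xi(x)=1+\beta\,\big(1_{\{x_1=1\}}-q_1^0(1)\big)\big(1_{\{x_2=1\}}-q_2^0(1)\big),$$
with $\beta>0$ chosen so that $\min\xi=0$. Whatever action $i$ takes, $\xi$ has mean 1 when $j$ uses $q_j^0$. Let $Z$ be the running product of the factors $\xi(x^n)$, starting from 1 and stopped at a stopping time no later than the end of the block.

**Lemma 7.** *Let $b_i$, the stake, be a vector fixed at the start of a block. Let $R_i$ be a vector that depends only on $j$'s actions in the block. Suppose that the final anticipation is*
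$$\delta^{-L}Zb_i+z+R_i.\tag{11}$$
*Then Eq. 8 can be satisfied throughout the block, with initial anticipation $b_i+\delta^L\mathbb ER_i$. If all final anticipations are moderate, so are the intermediate ones.*

*Proof.* Adding $\sum_n\delta^n([x^n]-\pi)$ to $\delta^L$ times the vector in Eq. 11 gives
$$\sum_{n<L}\delta^n([x_1^n]-q_1^0)\otimes([x_2^n]-q_2^0)+Zb_i+\delta^LR_i .$$
When $j$ uses $q_j^0$, the conditional expectation of each term, at any point in the block, does not depend on $i$'s further choices. Initially the total has expectation $b_i+\delta^L\mathbb ER_i$.

After $n$ periods, define $w_i$ by taking the conditional expectation of the total, subtracting $\sum_{l<n}\delta^l([x^l]-\pi)$, and dividing by $\delta^n$. This satisfies Eq. 8. Its norm exceeds the largest final norm by at most $2L$. ∎

An *ordinary block* inherits the variables $z^-,\theta_i^-,\theta^-$ of the preceding block. At a start or restart we set $z^-=0$ and $\theta_i^-=1$. The product $Z$ stops as soon as it is at least $\Lambda=\varepsilon/(\theta^-\sqrt r)$. By Eq. 10, $\Lambda\ge1/5$. Hence $Z\le C_0\Lambda$, and $Zz^-$ is moderate. Conditional on the past,
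$$\Pr(Z\ge\Lambda)\le1/\Lambda\le C\sqrt r\,\theta^-,\qquad\Pr(0<Z<\Lambda)\le(1-\min\pi)^L\le r^5.\tag{12}$$
So the old imbalance is usually cancelled, and occasionally multiplied by a large factor.

*Construction for (ii).* Use ordinary blocks with $b_i=z^-+3(1-\delta^L)\varphi_i$ and $R_i=3\varphi_i$. Each block starts from $z^-+3\varphi_i$. If $Z=0$, it ends at $z+3\varphi_i$, and the next block begins. If $Z>0$, the final anticipations are moderate with $u_i^0\cdot w_i\ge3$, and we insert a surprise period.

By Eqs. 10 and 12 and the strong law, a limiting fraction at most $C\sqrt r$ of the blocks end in a surprise. Surprises therefore occupy a fraction at most $Cr^{3/2}$ of the periods. In all other periods $e=0$ and $d\le C\lambda$. This proves (ii).

*Construction for (i).* Surprises are now too costly, so the multiplied imbalance must actually be worked off. Each player will need an expected benchmark payoff of at least $K=8k^2$ to take part. Let $\kappa\ge1/\varepsilon$ be a constant to be fixed below, and put
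$$B_i=\kappa\sqrt r\,\frac{\delta^L\,\mathbb E\theta_j^2}{1-\delta^L}\,\varphi_i,\qquad R_i=\kappa\sqrt r\,\theta_j^2\,\varphi_i+B_i .$$
Then $\|B_i\|\le C\sqrt r$ and $\delta^L\mathbb ER_i=B_i$. So a block with stake $b_i$ starts from $b_i+B_i$. The procedure has four steps.

*Step 1: ordinary blocks.* Use the stake $b_i=z^-+\kappa\sqrt r\,(\theta_j^-)^2\varphi_i$. If $Z=0$, the final anticipation is the initial anticipation of the next ordinary block, which then begins.

If $Z>0$, go to Step 2. Write the final anticipations as $w_i=z^*+\psi_i$, where $z^*=\delta^{-L}Zz^-+z$. The vector $z^*$ is moderate and common to both players, and $u_i^0\cdot z^*=0$. Put $s_i=u_i^0\cdot\psi_i$. Then
$$s_i\ge\sqrt r,\qquad\|\psi_i\|\le C(\theta^-+\sqrt r\,\theta^2)\le C/\sqrt r.\tag{13}$$
If $Z\ge\Lambda$, then also $s_i\ge\kappa\varepsilon(\theta_j^-)^2/\theta^-$. In that case one player has $s\ge\kappa\varepsilon\theta^-$, and the other has $s\ge1/\theta^-$.

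*Step 2: raising both $s_i$ to $K$.* We raise $s_i$ by having $i$ accept a small current loss. Fix an outcome $\bar x$ with $u_i^0(\bar x)=-\gamma<0$. Permit $i$ only $\bar x_i$, and let him forecast
$$p_j=(1-\tau)q_j^0+\tau[\bar x_j],\qquad\tau=\min(s_i,K)/(2K).$$
Whatever $j$ does, replace $z^*$ by $z^*/\delta$, and replace $\psi_i$ by
$$\Big(\psi_i-\sum_{x_j}p_j(x_j)[\bar x_i,x_j]+\pi\Big)\Big/\delta .$$
Eq. 8 holds by construction. Eq. 9 holds because $\max_{x_i}u_i^0(x_i,p_j)\le\tau\le s_i/2$ and $s_i\ge\sqrt r$. The new value of $s_i$ is $(s_i+\gamma\tau)/\delta$. So $s_i$ increases, by a factor of at least $1+\gamma/(2K)$ while it is below $K$.

Suppose that $Z\ge\Lambda$. Apply this move to the player $i$ with the smaller $s_i$, until $s_i\ge K$. That takes at most $C_1\theta^-$ periods, where $C_1$ does not depend on $\kappa$.

Meanwhile $j$ is permitted every action, forecasts $\bar x_i$, and actually plays $p_j$. Her vector $\psi_j$ becomes $(\psi_j-[x]+\pi)/\delta$, so Eq. 8 holds and $s_j$ falls by at most 1 per period. We fix $\kappa=(K+C_1)/\varepsilon$, which keeps $s_j\ge K$. Both forecasts are exactly correct in these periods.

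Suppose instead that $0<Z<\Lambda$. Apply the move to both players simultaneously, each with his own $\bar x$, until both have $s_i\ge K$. The forecasts are then wrong, but only for at most $C\log(1/r)$ periods.

In either case the step lasts at most $C/\sqrt r$ periods, so the accumulated factor $\delta^{-n}$ is at most 2. Thus $z^*$ remains moderate, and $M=\max_i\|\psi_i\|$ is at most $C/\sqrt r$. When $Z\ge\Lambda$, we still have $M\le C(\theta^-+\sqrt r\,\theta^2)$.

*Step 3: working off the imbalance.* This step starts from $w_i=z^*+\psi_i$, where $z^*$ is moderate, $u_i^0\cdot z^*=0$, $u_i^0\cdot\psi_i\ge K$, and $K\le M\le C/\sqrt r$.

Let $\xi_-$ be the smaller of 1 and the least positive value of $\xi$. Let $N$ be the least integer with $\delta^{-N}\ge2/\xi_-$. Then $1/(2r)\le N\le C_0/r$ and $\delta^{-N}\le C_0$. By the choice of $\varepsilon$, the vectors
$$\pi_n=\pi+\delta^{-n}z^*/N\qquad(0\le n<N)$$
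are probability distributions.

Starting from $\rho_0=0$, let $x^n$ index a largest coordinate of $\rho_n+\delta^n\pi_n$, and set
$$\rho_{n+1}=\rho_n+\delta^n(\pi_n-[x^n]).$$
Each $\rho_n$ has sum zero, so that largest coordinate is positive. By induction every coordinate of $\rho_n$ is at least $-1$. Hence $\|\rho_n\|\le2k^2=K/4$.

The players are required to play $x^0,\dots,x^{N-1}$, with anticipations
$$w_{i,n}=\delta^{-n}\Big[\Big(1-\frac nN\Big)(z^*+\psi_i)+\frac nNK\varphi_i+\rho_n\Big].$$
These are moderate, and $u_i^0\cdot w_{i,n}\ge\frac34K\delta^{-n}$, so Eq. 9 holds. Direct substitution gives
$$w_{i,n}=[x^n]-\pi+\delta w_{i,n+1}+\Delta_{i,n},\qquad\Delta_{i,n}=\delta^{-n}(\psi_i-K\varphi_i)/N .$$
Here $u_i^0\cdot\Delta_{i,n}\ge0$ and $\|\Delta_{i,n}\|\le C_0Mr$.

The remainder $\Delta_{i,n}$ is supplied by a false hope. Put $\eta=Mr^2/\varepsilon$, which is less than 1. Player $i$ forecasts $x_j^n$ with probability $1-\eta$, and one other action with probability $\eta$. If that other action occurs, giving the outcome $\tilde x$, his anticipation becomes
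$$w_{i,n+1}+\big(\Delta_{i,n}/\eta+[x^n]-[\tilde x]\big)/\delta .$$
This makes Eq. 8 hold. The vector is moderate, and its product with $u_i^0$ is at least $\frac34K-4\ge2$. So Lemma 6 supplies the continuation.

In actual play the other action never occurs. The sum of $e^2$ over this step is
$$4N\eta^2\le CM^2r^3.\tag{14}$$

*Step 4: the exit block.* Play a block with stake $b_i=w_{i,N}-B_i$, stopping the product $Z$ after one factor. If $Z=0$, which has probability at least $\min\pi$, an ordinary block follows.

If $Z>0$, put $z^*=z$ and $\psi_i=\delta^{-L}Zb_i+R_i$. Then
$$u_i^0\cdot\psi_i\ge\xi_-\big(\tfrac34K\delta^{-N}-C\sqrt r\big)\ge K,\qquad M\le C(1+\sqrt r\,\theta^2).$$
These are the conditions needed for Step 3, to which the players return.

This defines plans for both players, so the process is rational by Lemma 5. It remains to add up the errors.

Number the blocks of both kinds consecutively. Let $\theta^{(n)}$ be the value of $\theta$ in block $n$, and let $I_n$ indicate that block $n$ is an exit block. There are no errors inside blocks. Let $\Gamma_n$ be the sum of $e^2$ between blocks $n$ and $n+1$.

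Condition on the history before block $n$. For an exit block, Eqs. 10 and 14 give $\mathbb E\Gamma_n\le Cr^3$. For an ordinary block, Eqs. 10, 12, and 14 give
$$\mathbb E\Gamma_n\le Cr^3\Big((\theta^-)^2\Pr(Z\ge\Lambda)+r\,\mathbb E\theta^4\Big)+Cr^5\log(1/r)\le Cr^{7/2}(\theta^-)^3 .$$
Under the same conditioning, therefore,
$$\mathbb E\Gamma_n\le Cr^3\big(I_n+\sqrt r\,(\theta^{(n-1)})^3\big),\qquad\mathbb EI_{n+1}\le(1-\min\pi)I_n+C\sqrt r\,\theta^{(n-1)} .$$

For fixed $r$ all these variables are bounded, so the strong law applies. By the second inequality, the upper limiting average of $I_n$ is almost surely at most $C\sqrt r$. By the first, that of $\Gamma_n$ is then at most $Cr^{7/2}$. Each block lasts $L\ge c/r$ periods, so $\limsup E_T\le Cr^{9/2}$. This completes the proof of Theorem 2.

**Proof of Theorem 3.** We now use the joint distribution of payoffs and play. The probability of a history, given the payoffs, is a function of $u_1$ times a function of $u_2$. The payoffs therefore remain independent given the history. Under rational expectations it follows that the next pair of actions has distribution $q_i\otimes p_j$ given $(h,u_i)$, and distribution $p_1\otimes p_2$ given $h$ alone.

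We apply the strong law for martingale differences with each of these conditionings, and also with conditioning on $h$ and both payoffs. As before, $\langle\cdot\rangle$ denotes limits of time averages along a subsequence. Write $x$ for the outcome that follows the current history.

Conditioning on $(h,u_i)$ in Eq. 5 gives $(1-\delta_i)\langle V_i\rangle=\langle u_i(x)\rangle-v_i$. Conditioning on $h$ gives $\langle[x]\rangle=\langle p_1\otimes p_2\rangle$. By Eq. 2 with $q=p$, and Eq. 3,
$$r\langle S\rangle\le\sum_i\big\langle u_i(p_i,p_j)-v_i\big\rangle\le C\lambda\langle S\rangle .$$
Since $\lambda\le cr$, we get $\langle S\rangle=0$. Consequently
$$\langle|p-q^*|\rangle=0,\qquad\langle[x_i]\rangle=q_i^*.\tag{15}$$

Fix either player $i$, and put $\zeta=\delta_iY_i(hx)-Y_i(h)+[x_i]$. By Lemma 3, $\zeta$ has mean zero given $(h,u_i,x_i)$. Hence $\langle\zeta\rangle=0$ and $\langle\zeta\cdot(Y_i-[x_i])\rangle=0$. With $y=Y_i-q_i^*/(1-\delta_i)$ we have
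$$\delta_i\,y(hx)=y(h)-([x_i]-q_i^*)+\zeta .$$
Square and average. The cross terms involving $\zeta$ vanish, because $q_i^*$ is constant along the realization. Therefore
$$\delta_i^2\langle|y|^2\rangle\ge\langle|y|^2\rangle-2\big\langle y\cdot([x_i]-q_i^*)\big\rangle+\big\langle|[x_i]-q_i^*|^2\big\rangle .$$
The last term equals $1-|q_i^*|^2$ by Eq. 15. Conditioning on $h$ and both payoffs allows us to replace $[x_i]$ by $q_i$ in the middle term. Completing the square,
$$1-|q_i^*|^2\le\big\langle2y\cdot(q_i-q_i^*)-(1-\delta_i^2)|y|^2\big\rangle\le\frac{\langle|q_i-q_i^*|^2\rangle}{1-\delta_i^2}.$$
By Eq. 15, the numerator equals $\langle|q_i-p_i|^2\rangle$. The desired bound thus holds almost surely under the joint distribution. By Fubini's theorem it holds with probability one for almost all payoffs. This completes the proof of Theorem 3.

---

1. Foster, D. P. & Young, H. P. (2001) *Proc. Natl. Acad. Sci. USA* **98**, 12848–12853.
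2. Jordan, J. S. (1993) *Games Econ. Behav.* **5**, 368–386.
3. Kalai, E. & Lehrer, E. (1993) *Econometrica* **61**, 1019–1045.
4. Nachbar, J. H. (1997) *Econometrica* **65**, 275–309.
5. Nachbar, J. H. (2005) *Econometrica* **73**, 459–480.
6. Norman, T. W. L. (2022) *Games Econ. Behav.* **136**, 142–152.
7. Foster, D. P. & Young, H. P. (2003) *Games Econ. Behav.* **45**, 73–96.
8. Noguchi, Y. (2015) *Econometrica* **83**, 353–373.
9. Wyeth, C., Hutter, M., Leike, J. & Taylor, J. (2025) arXiv:2508.16245.
10. Jordan, J. S. (1995) *Games Econ. Behav.* **9**, 8–20.
11. Hörner, J. & Takahashi, S. (2016) *J. Econ. Theory* **165**, 332–359.
12. Cavounidis, C., Ghosh, S., Hörner, J., Solan, E. & Takahashi, S. (2025) arXiv:2501.05481.
13. Abreu, D., Pearce, D. & Stacchetti, E. (1990) *Econometrica* **58**, 1041–1063.
14. Sorin, S. (1986) *Math. Oper. Res.* **11**, 147–160.
15. Fudenberg, D. & Maskin, E. (1991) *J. Econ. Theory* **53**, 428–438.
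16. Frankel, A. (2016) *J. Econ. Theory* **166**, 396–444.
17. Aumann, R. J. & Maschler, M. (1995) *Repeated Games with Incomplete Information* (MIT Press, Cambridge, MA).
18. Braslavsky, J. H., Middleton, R. H. & Freudenberg, J. S. (2007) *IEEE Trans. Autom. Control* **52**, 1391–1403.
19. Kaplansky, I. (1945) *Ann. Math.* **46**, 474–479.
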